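# Exact thresholds for Bayesian variable selection with unknown smooth errors and independent non-Normal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inferring the error distribution can improve Bayesian variable selection. We determine how much it achieves, both for the posterior and for the algorithm that explores it. We consider linear regression with bounded signal and $\log n\ll\log p\ll n$. The covariates are independent and light-tailed, for example Normal, or binary with any frequency. The errors have a finite mean and an unknown density whose logarithm has three bounded derivatives. We define two sample sizes $n_s\le n_c$ through mutual informations, and use a non-parametric error prior with inclusion odds $p^{-\omega}$, for any $\omega>1$.

Above $\omega n_s$ the posterior selects the true model. Below $n_s$ no method does so uniformly over the positions of the active variables, even if it knows the error density. Above $\omega n_c$ the Gibbs sampler started at the empty model finds the true model in $p^{1+o(1)}$ updates. Between $\omega n_s$ and $\omega n_c$ every local sampler needs $e^{cn}$ steps from a suitable submodel of the truth. Between $n_s$ and $n_c$ all low-degree selectors fail, again even if they know the error density. The results cover rare covariates, for which Fisher information does not give the thresholds.

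## 1. Introduction

When there are very many candidate variables, a Bayesian analysis can fail in two ways. The posterior may favour the wrong model, or it may favour the right one while the sampler never gets there. The error distribution affects both.

Rossell and Rubio (2018) showed, for a fixed number of covariates, that a wrong error model changes the exponential rate at which Bayes factors detect active variables. They proposed to infer the error distribution within a Gibbs search over models, and found in simulations that this was almost as good as knowing it. They left open the case of growing dimension, and whether misspecification must cost power. Their findings raise a basic question: is inferring the errors within a local search the best that a tractable method can do?

We study the model
$$y=X\theta^*+\epsilon, \tag{1}$$
where $X$ is $n\times p$ and the errors are independent with unknown density $f$. A model is a subset $\gamma\subset\{1,\dots,p\}$. The true model $\gamma^*$ is the support of $\theta^*$, and $k=|\gamma^*|$.

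A search spends most of its time at models that omit active variables, so its residuals contain the omitted signal. A flexible error model learns the law of these residuals, which differs from $f$ and depends on the distribution of the covariates. With independent covariates, every submodel then becomes correctly specified for the data that it sees. We show that its Bayes factors recover the full conditional mutual information, simultaneously over all submodels. This leads to exact thresholds.

Several lines of work are related. Non-parametric errors were used for variable selection by Kundu and Dunson (2014). Chae et al. (2019) and Lee et al. (2020) proved selection consistency for symmetric errors. They allow fixed correlated designs, but need at least $(k\log p)^6\ll n$ and coefficients of order $(k\log p/n)^{1/2}$. Feng et al. (2024) learn an optimal convex loss in fixed dimension.

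For a known observation model, limits on support recovery in terms of conditional mutual information are due to Malyutov and Mateev (1980), Aksoylar et al. (2017) and Scarlett and Cevher (2017). Our $n_s$ is their quantity. Treating undetected variables as noise is the idea of successive decoding (Joseph and Barron, 2014), and decoding without knowing the channel goes back to Goppa (1975).

Computational results mostly concern Normal errors or a known observation model. Yang et al. (2016) proved rapid mixing under Normal errors. Gamarnik and Zadik (2022) and Chen et al. (2024) located the threshold for local search up to constants, for Normal covariates and errors and binary coefficients. Bandeira et al. (2022) obtained a sharp low-degree bound for detection in that model, and Coja-Oghlan et al. (2022) did so for group testing. Takeuchi (2024) found the threshold of message passing for Normal covariates and a known observation model.

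Our contribution has three parts. First, a non-parametric posterior attains the known-error statistical limit, without symmetry and with $k$ as large as order $n/\log p$. Second, we find the exact threshold of its Gibbs sampler, for unequal effects and covariates with different distributions. Third, we prove a matching low-degree bound for selection itself, rather than for detection. The main technical difficulty is that the dimension of the nuisance parameters may far exceed $\log p$, while single log Bayes factors are needed to precision $o(\log p)$.

Section 2 defines the likelihood and the thresholds, and Section 3 the prior. Section 4 states the results, Section 5 gives examples and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2. Log-likelihood

Fix $K>0$. Let $\mathcal Q$ be the set of positive, three times continuously differentiable densities $q$ such that
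$$|q^{(l)}|\le Kq,\qquad l=1,2,3 .$$
Write $\rho_q=-\log q$, so that the log-likelihood is $-\sum_i\rho_q(y_i-x_i^T\theta)$.

The class $\mathcal Q$ is closed under mixing and under convolution with any distribution. For suitable $K$ it contains logistic and Student densities, a Normal with any amount of Student contamination, and an asymmetric Laplace convolved with a Normal. It also contains any distribution convolved with a logistic, so skewness and multimodality are allowed.

Let $(x,\epsilon)$ denote a generic observation, with $s_j^2=\operatorname{Var}(x_j)$. For $M\subset\gamma^*$ put
$$W_M=\sum_{j\in M}\theta_j^*x_j,\qquad v_M=\sum_{j\in M}v_j,\qquad v_j=\theta_j^{*2}s_j^2,\qquad e_M=\epsilon+W_M .$$
Thus $e_M$ is the error of the model that omits $M$. Let $f_M$ be its density, $\rho_M=-\log f_M$, and $h_M=E\rho_M(e_M)$ its entropy. For $j\in M$ let
$$J_j(M)=h_M-h_{M\setminus j}.$$
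With independent covariates, this is the mutual information between $x_j$ and the response, given the covariates in $\gamma^*\setminus M$.

**Definition 1.** The statistical and computational rates are
$$a_s=\min_{\emptyset\ne M\subset\gamma^*}\frac{h_M-h_\emptyset}{|M|},\qquad a_c=\min_{\emptyset\ne M\subset\gamma^*}\ \max_{j\in M}J_j(M). \tag{2}$$
The corresponding sample sizes are $n_s=(\log p)/a_s$ and $n_c=(\log p)/a_c$.

The first rate asks that every omitted set be jointly informative. The second asks that it contain a variable that is informative on its own. Removing maximizers one at a time gives $h_M-h_\emptyset\ge|M|a_c$, hence $n_s\le n_c$.

## 3. Prior formulation

Fix $\omega>1$ and $B>0$, and set $\Pr(\gamma)\propto p^{-\omega|\gamma|}$. Given $\gamma$, the coefficients are independent with a fixed density $\pi$ on $[-B,B]$ that satisfies $\pi(b)\ge cb^2$ for some $c>0$. This covers the usual local priors and the non-local moment prior of Johnson and Rossell (2012), truncated to $[-B,B]$.

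The error density has an independent, fixed prior $\Pi$ on $\mathcal Q$, which carries the topology of pointwise convergence. The integrated likelihood is
$$m(\gamma)=\iint\prod_{i=1}^nq(y_i-x_{\gamma i}^T\theta_\gamma)\prod_{j\in\gamma}\pi(\theta_j)\,d\theta_\gamma\,d\Pi(q). \tag{3}$$

## 4. Model selection

### 4.1 Conditions

The covariate distributions, $p$, $k$ and $\theta^*$ may depend on $n$.

**A1.** $\log n=o(\log p)$ and $\log p=o(n)$.

**A2.** The rows of $X$ are i.i.d., with independent entries of mean zero. For every $\lambda>0$, $E(x_j^2e^{\lambda|x_j|})\le C(\lambda)s_j^2$, where $C(\lambda)$ does not depend on $j$ or $n$.

**A3.** The errors are i.i.d. and independent of $X$, with a fixed density $f\in\mathcal Q$ and $E|\epsilon|<\infty$.

**A4.** $1\le k\le n$, $\max_j|\theta_j^*|\le B$ and $v_{\gamma^*}\le B$.

**A5.** The support of $\Pi$ contains the convolution of $f$ with every distribution of finite variance.

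Condition A2 holds for standard Normal covariates and for uniformly bounded ones. It places no lower bound on $s_j$, so it allows centred indicators that are present in only of order $\log p$ individuals.

Since $\mathcal Q$ is separable, it carries priors with full support, and any such prior satisfies A5 for all $f$ at once. A Dirichlet process location mixture of a kernel in $\mathcal Q$, with a base measure of full support, satisfies A5 whenever $f$ is a location mixture of that kernel.

Lower bounds for all methods require that the distribution of a covariate not reveal whether it is active. For these we use one more condition.

**A6.** The columns contain $k$ known blocks of size $N=\lfloor p/k\rfloor$. All columns in block $j$ have the distribution of the $j$th active covariate. The position of that covariate is uniform in its block, independently across blocks and of $(X,\epsilon)$.

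When the covariates are identically distributed, A6 is just a distribution over the positions of $\gamma^*$. Below, "whp" means with probability tending to one.

### 4.2 Bayes factor rates

Throughout, $A$ denotes a subset of $\gamma^*$, $M=\gamma^*\setminus A$, and $R$ denotes a set of inactive variables.

**Proposition 1.** Assume A1–A5 and $\liminf n/n_s>0$. There is $c>0$ such that, for every $\eta\in(0,1)$, whp the following hold simultaneously for all $A$.

(i) Every non-empty $T\subset M$ with $v_T\ge\eta v_M$ contains a $j$ such that
$$\log\frac{m(A\cup j)}{m(A)}\ge(1-\eta)\,nJ_j(M).$$

(ii) $\log\{m(\gamma^*)/m(A)\}\ge(1-\eta)\,n(h_M-h_\emptyset)$.

(iii) $\sum_{R\ne\emptyset}p^{-\omega|R|}m(A\cup R)\le p^{-c}n^{2|M|}\,m(A)$.

**Theorem 2.** Assume A1–A4.

(i) Under A5, if $\liminf n/n_s>\omega$ then $\Pr(\gamma^*\mid y,X)\to1$ in probability.

(ii) Under A6, if $\limsup n/n_s<1$ then every selector $\hat\gamma$ has $\limsup\Pr(\hat\gamma=\gamma^*)<1$. This holds even if it knows $f$, the covariate distributions and the values of the non-zero coefficients.

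Part (ii) is the classical Fano bound, included for comparison. Since $\omega$ may be arbitrarily close to one, not knowing $f$ has no first-order cost, and no other error model can do better.

### 4.3 Model exploration

We use the systematic scan of Rossell and Rubio (2018), with the error density integrated out.

**Algorithm 1 (Gibbs sampler).** In each sweep, for $j=1,\dots,p$, include $j$ with odds $p^{-\omega}m(\gamma\cup j)/m(\gamma\setminus j)$ and exclude it otherwise.

Call a starting model *admissible* if it is a subset of $\gamma^*$ determined by $(y,X_{\gamma^*})$. The empty model is admissible. Call a sampler *local* if each of its steps leaves the posterior invariant and adds at most one variable. This includes the single updates of Algorithm 1 and add–delete–swap samplers, with or without informed proposals.

**Theorem 3.** Assume A1–A5.

(i) Suppose $\liminf n/n_c>\omega$. From any admissible start, whp Algorithm 1 is at $\gamma^*$ after $n^3$ sweeps and has not included any inactive variable. This takes $n^3p=p^{1+o(1)}$ updates.

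(ii) Suppose $\limsup n/n_c<\omega<\liminf n/n_s$. There are $c>0$ and an admissible start from which, for any local sampler, whp $\gamma^*$ is not visited within $e^{cn}$ steps. If the minimum defining $a_c$ is attained at $M=\gamma^*$, this start is the empty model.

In case (ii) the posterior concentrates on $\gamma^*$, so the failure is purely computational.

Each update of Algorithm 1 requires the integral (3). When all individual effects are small, the same threshold is reached using linear programs and univariate integrals. Let $q_1,q_2,\dots$ be a fixed dense sequence in $\mathcal Q$.

**Algorithm 2 (forward selection).** Start at $\gamma=\emptyset$ and repeat the following steps.

1. Choose $\hat\theta\in[-B,B]^\gamma$ to minimize the dispersion $\sum_{i,l}|r_i-r_l|$ of the residuals $r=y-X_\gamma\hat\theta$ (Jaeckel, 1972).
2. Let $\hat q$ be the member of $q_1,\dots,q_n$ closest to the empirical law of $r$ in Kolmogorov distance.
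3. Add the first $j\notin\gamma$ for which $\int\prod_i\{\hat q(r_i-bx_{ij})/\hat q(r_i)\}\,\pi(b)\,db>p^\omega$. Stop if there is none.

**Proposition 4.** Assume A1–A4, $\max_jv_j\to0$ and $\liminf n/n_c>\omega$. Then whp Algorithm 2 stops at $\gamma^*$ after $k+1$ rounds.

### 4.4 Limits for other algorithms

Say that a statistic has *degree at most $D$* if it is a finite sum of square-integrable functions, each depending on $y$ and on at most $D$ columns of $X$. This is a column-wise version of coordinate degree (Kunisky, 2025). It includes any sum of scores over the models of size at most $D$. We assess such statistics by mean squared error, following Schramm and Wein (2022).

**Theorem 5.** Assume A1–A4, A6 and $\limsup n/n_c<1<\liminf n/n_s$. There are $\alpha,c>0$ such that, for large $n$, all statistics $g_1,\dots,g_p$ of degree at most $\alpha n/\log p$ satisfy
$$E\sum_{l=1}^p\{g_l-\mathrm I(l\in\gamma^*)\}^2\ge ck .$$
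The statistics may depend on $f$, the covariate distributions and the values of the non-zero coefficients.

Selecting nothing has error $k$, and enumerating the models of size $\alpha n/\log p$ takes $e^{(\alpha+o(1))n}$ steps. Theorem 5 is a standard form of evidence that $n_c$ is the limit of efficient computation. It is not a lower bound for every polynomial-time algorithm.

## 5. Examples

Suppose that the terms $\theta_j^*x_j$, $j\in\gamma^*$, are identically distributed. By Lemma 6(iv) below, $J_j(M)$ is non-increasing in $M$, so both minima in (2) are attained at $M=\gamma^*$. Both parts of Theorem 3 then apply to the empty start. The following limits, as $k\to\infty$, come from (6) and dominated convergence.

### 5.1 Many weak effects

Let the covariates have a fixed law with unit variance, and let $\theta_j^*=\tau/\sqrt k$. Write $g=f*N(0,\tau^2)$ and let $\mathcal I(g)=\int g'^2/g$ be its Fisher information. Then
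$$ka_s\to h(g)-h(f),\qquad ka_c\to\tfrac12\tau^2\mathcal I(g),$$
where $h$ denotes entropy.

If the variance is finite, the rate at which a Normal likelihood detects the first variable has $1/\operatorname{Var}(y)$ in place of $\mathcal I(g)$. By the Cramér–Rao inequality, this is never larger.

### 5.2 Rare covariates

Let the covariates be centred Bernoulli$(\kappa/k)$ indicators, and let $\theta_j^*=\theta$. Let $g$ be the density of $\epsilon+\theta Z$, where $Z\sim\text{Poisson}(\kappa)$. Then
$$ka_s\to h(g)-h(f),\qquad ka_c\to\kappa\int g(u)\log\frac{g(u)}{g(u+\theta)}\,du .$$

By data processing, the second limit is at most $\kappa E\log\{(Z+1)/\kappa\}\le1$ for every $\theta$. The Fisher information formula of Section 5.1 would instead grow like $\theta^2$. As $\theta\to\infty$ the first limit tends to the entropy of $Z$, which is unbounded in $\kappa$. Hence $n_c/n_s$ can be arbitrarily large.

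### 5.3 Misspecified Bayes factors

Rossell and Rubio (2018, Section 5.2) ask whether misspecification always lowers the exponential rate of a Bayes factor. It need not. Take logistic errors with variance $\sigma^2$, and one centred Bernoulli$(\theta^{-2})$ covariate with coefficient $\theta$. As $\theta\to\infty$, the rate under a Normal likelihood tends to $\frac12\log(1+\sigma^{-2})$. The rate under the correct likelihood is at most $KE|\theta x|\le2K/\theta$.

Under its conditions, Theorem 2 gives the sense in which their intuition is right. A larger misspecified rate cannot yield consistent selection from fewer observations.

## 6. Discussion

Under A1–A5, a single prior comes within the factor $\omega$ of both the statistical limit and the low-degree limit. Neither limit is improved by knowing the error density. The computational rate depends on the laws of the residuals met along the search, and these are what the flexible error model estimates.

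The results have several restrictions. Independence of the covariates is essential to the proofs, and A1 excludes $p$ polynomial in $n$. Exactly Normal and exactly Laplace errors lie outside $\mathcal Q$, although arbitrarily small perturbations of them lie inside it for large enough $K$. Theorem 3(i) concerns admissible starts and is not a worst-case mixing bound.

---

# Supplementary material

## 7. Proofs

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, $j$ or the sets involved.

Every $q\in\mathcal Q$ satisfies $|\rho_q'|\le K$, $|\rho_q''|+|\rho_q'''|\le C$ and $q(x+u)\le e^{K|u|}q(x)$, hence also $q\le K/2$. All $f_M$ belong to $\mathcal Q$. By A2, $s_j^3\le E|x_j|^3\le Cs_j^2$, so the $s_j$ are bounded.

Put $v(b)=\sum_jb_j^2s_j^2$ and $\phi=\tanh$, and fix a constant $B_1\ge B+B^2\sup_js_j^2$. We often use $e^z\le1+z+z^2e^{|z|}$. It implies that i.i.d. variables with $E(\xi^2e^{|\xi|})\le Cv$ satisfy
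$$\Pr\Big\{\sum_{i=1}^n(\xi_i-E\xi_i)>t\Big\}\le\exp(-\lambda t+C\lambda^2nv),\qquad0<\lambda\le1. \tag{4}$$

### 7.1 Population quantities

Let $\tilde J_j(M)=E\{\rho_M(e_M)-\rho_M(e_{M\setminus j})\}$.

**Lemma 6.** Let $W$ have the law of $x^Tb$, where $\max_j|b_j|\le2B$ and $v=v(b)$ is bounded by a constant.

(i) $E(W^2e^{\lambda|W|})\le C_\lambda v$ for every $\lambda>0$.

(ii) If $W$ is independent of $e_M$, then $E\{W\phi(e_M+W)\}\ge c_1v$ for a constant $c_1>0$.

(iii) For $M'\subset M$, we have $|\log(f_M/f_{M'})|\le Cv_{M\setminus M'}$ and $|\rho_M''-\rho_{M'}''|\le Cv_{M\setminus M'}^{1/2}$.

(iv) We have $cv_j\le J_j(M)\le Cv_j$ and $|J_j(M)-\tilde J_j(M)|\le Cv_j^2$. For $j\in M'\subset M$,
$$0\le J_j(M')-J_j(M)\le Cv_j\big(v_{M\setminus M'}^{1/2}+v_j\big). \tag{5}$$

*Proof.* (i) Independence and A2 give $Ee^{\pm aW}\le e^{C_av}$, so $E\cosh(aW)-1\le C_av$. Now use $w^2e^{\lambda|w|}\le C_\lambda[\cosh\{(\lambda+1)w\}-1]$.

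(ii) The expectation equals $E[W\{\phi(e_M+W)-\phi(e_M)\}]$. The integrand is non-negative, and it is at least $cW^2/(1+|W|)$ when $e_M$ lies in a fixed compact set. The laws of $e_M$ are tight. Finally, $E\{W^2/(1+|W|)\}\ge v^2/E\{W^2(1+|W|)\}\ge cv$.

(iii) Take $W=W_{M\setminus M'}$, so that $f_M=Ef_{M'}(\cdot-W)$. Jensen's inequality and the bound on $\rho_{M'}''$ give $f_M/f_{M'}\ge e^{-Cv}$. Taylor's formula and (i) give $f_M/f_{M'}\le1+Cv$. For $l\le2$,
$$|f_M^{(l)}-f_{M'}^{(l)}|\le Kf_{M'}E(|W|e^{K|W|})\le Cv^{1/2}f_{M'}.$$
The second claim follows from $\rho''=(f'/f)^2-f''/f$.

(iv) The difference $J_j(M)-\tilde J_j(M)$ is the Kullback–Leibler divergence of $f_{M\setminus j}$ from $f_M$. It is at most the $\chi^2$ divergence, which is $O(v_j^2)$ by (iii). With $U=\theta_j^*x_j$, Taylor's formula gives
$$\tilde J_j(M)=E\Big\{U^2\int_0^1(1-t)\,\rho_M''(e_{M\setminus j}+tU)\,dt\Big\}. \tag{6}$$
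This yields $J_j(M)\le Cv_j$. Together with (iii) and the bound on $\rho_M'''$, it also yields the upper bound in (5). The lower bound in (5) is the data processing inequality, because $J_j(M)$ is the mutual information between $x_j$ and $e_M$.

Finally, apply the Donsker–Varadhan inequality to the function $\lambda U\phi(e_M)$. By (ii), $J_j(M)\ge c_1\lambda v_j-C\lambda^2v_j$ for $\lambda\le1$. Take $\lambda$ small. ∎

In Sections 7.2–7.5 we assume $\liminf n/n_s>0$. Since $a_s\le J_j(\{j\})\le Cv_j$, this gives $v_j\ge c(\log p)/n$ for all $j\in\gamma^*$. Therefore
$$k\log p=O(n),\qquad k\log n=o(n),\qquad\sum_{M\ne\emptyset}2^{|M|}e^{-cnv_M}\to0\ \text{ for every }c>0. \tag{7}$$

We record one consequence. The interval between $(1-1/n)\theta_j^*$ and $\theta_j^*$ has prior mass at least $n^{-3}$ for large $n$. Moving $\theta_j$ within it changes any log-likelihood by at most $KBn^{-1}\sum_i|x_{ij}|$. By Chebyshev's inequality and $k=o(n)$, whp this is at most $C$ for all $j\in\gamma^*$. We call these the *short intervals*.

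### 7.2 Posterior concentration

For given $A$, write $e=y-X_A\theta_A^*$ and $r=y-X_A\theta_A$. Define
$$w_i(\theta_A,q)=\sup_u e^{-|u|}\sum_{l=1}^2\big|\rho_q^{(l)}(r_i+u)-\rho_M^{(l)}(e_i+u)\big|,\qquad\mathcal G_A(\zeta)=\Big\{(\theta_A,q):\sum_iw_i\le\zeta n\Big\}.$$
The set $\mathcal G_A(\zeta)$ depends on the data only through $(y,X_A)$.

Call a parameter of the model $A\cup R$ *bad* if $(\theta_A,q)\notin\mathcal G_A(\zeta)$ or $v(\theta_R)>B_1$. Let $m^\flat(A\cup R)$ be the part of (3) over bad parameters.

**Lemma 7.**

(i) The Wasserstein-1 distance between the empirical law of $e_1,\dots,e_n$ and $f_M$ is $o_p(1)$, uniformly in $A$.

(ii) Both $m(A)$ and $\sum_Rp^{-|R|}m(A\cup R)$ equal $\exp\{-nh_M+o_p(n)\}$, uniformly in $A$.

(iii) For every $\zeta>0$ there is $c>0$ such that, whp, $\sum_Rp^{-\omega|R|}m^\flat(A\cup R)\le e^{-cn}m(A)$ for all $A$.

The sums include $R=\emptyset$.

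*Proof.* The argument follows the scheme of Schwartz (1965).

*Step 1: uniform convergence.* For a class of sets with Vapnik–Chervonenkis dimension $d$, the largest difference between empirical and true probabilities exceeds $z$ with probability at most $8(n+1)^de^{-nz^2/32}$ (Devroye et al., 1996, Chapters 12–13). Fix $\alpha>0$ and take a union bound over the $e^{(\alpha+o(1))n}$ or fewer sets $R$ with $|R|\le\alpha n/\log p$. Whp, for all these $R$,
$$\text{the empirical and true probabilities of half-spaces in }(\epsilon,x_{\gamma^*\cup R})\text{ differ by at most }6\sqrt\alpha. \tag{8}$$

As $\alpha$ is arbitrary, the distribution functions in (i) converge uniformly. For the tails, $E\exp\{(|W_M|-t)_+\}\le1+Ce^{-t}$. So for any $\delta>0$ and large $t$, the sample mean of $(|W_M|-t)_+$ exceeds $\delta$ with probability at most $e^{-n\delta/2}$. A union bound over the $2^k=e^{o(n)}$ sets $M$, and the law of large numbers for $\epsilon$, prove (i).

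*Step 2: integrated likelihoods.* Given $X_{A\cup R}$, the true density of $y$ is $L_A=\prod_if_M(e_i)$, and $m(A\cup R)$ is also a density in $y$. Hence $E\{m(A\cup R)/L_A\}=1$. By Markov's inequality, whp
$$\sum_Rp^{-|R|}m(A\cup R)\le n2^kL_A\quad\text{for all }A.$$
By (i), $\log L_A=-nh_M+o_p(n)$. This proves the upper bound in (ii).

For the lower bound, we claim that $\Pi\{q:\int f_M\rho_q\le h_M+\delta\}$ is bounded away from zero, uniformly in $M$ and $n$, for each $\delta>0$. Any sequence of densities $f_M$ has a subsequence converging, pointwise and in Wasserstein-1 distance, to a convolution $g_0$ of $f$ with a law of finite variance. Along it $h_M\to h(g_0)$. The set $\{q:\int g_0\rho_q<h(g_0)+\delta/2\}$ is open by dominated convergence, so it has positive mass by A5. It is eventually contained in the set of the claim, because all $\rho_q$ are $K$-Lipschitz. This proves the claim.

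Restrict (3) to the densities in the claim and to the short intervals. By (i) and (7), $\log m(A)\ge-n(h_M+\delta)-o_p(n)$. This proves (ii).

*Step 3: bad parameters fit poorly.* We show that there are $\alpha,c>0$ such that, under (8), every bad parameter with $|R|\le\alpha n/\log p$ satisfies
$$n^{-1}\sum_i\rho_q(y_i-x_i^T\theta)\ge h_M+c. \tag{9}$$
Otherwise there is a sequence of samples and bad parameters along which the discrepancy in (8) tends to zero and the left side of (9) is at most $h_M+o(1)$.

Let $\hat F$ be the empirical law of $y_i-x_i^T\theta$. Its population counterpart is the law of $e_M+W$, where $W$ is independent of $e_M$ and has variance $v'=v(\theta_A-\theta_A^*)+v(\theta_R)$.

Suppose that $v'\to\infty$ along a subsequence. The absolute third moments of the summands of $W$ add up to at most $Cv'$. By the Berry–Esseen theorem and (8), the largest $\hat F$-mass of an interval of fixed length then tends to zero. Since $q(x)\le C\int_{x-1}^{x+1}q$, we get $\int q\,d\hat F\to0$. By Jensen's inequality $\int\rho_q\,d\hat F\to\infty$, which is impossible because $h_M$ is bounded.

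So $v'$ is bounded. Pass to a subsequence along which $f_M\to g_0$ and $W$ converges in law to some $W_\infty$. Then $\hat F$ converges weakly to the convolution $g$ of $g_0$ with the law of $W_\infty$. The functions $\rho_q$ are Lipschitz and bounded below, and their $\hat F$-integrals are bounded. So we may also assume that $q$ converges locally uniformly to a sub-probability density $q_\infty$. By Fatou's lemma,
$$h(g_0)\ge-\int g\log q_\infty\ge h(g)\ge h(g_0).$$

Equality forces $q_\infty=g$ and $W_\infty$ constant. By Lemma 6(i) the variables $W^2$ are uniformly integrable, so $W_\infty=0$ and $v'\to0$. Hence $\rho_q-\rho_M\to0$ locally uniformly. The same holds for the first two derivatives, since the third is bounded. Now
$$w_i\le C\min(1,|r_i-e_i|)+\sup_ue^{-|u|}\sum_{l=1}^2|\rho_q^{(l)}-\rho_M^{(l)}|(e_i+u).$$
By (8), the empirical law of $r_i-e_i$ tends to a point mass at zero, and that of $e_i$ is tight. Thus $n^{-1}\sum_iw_i\to0$, and the parameters are eventually not bad. This contradiction proves (9).

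By (9) and (ii), the terms of (iii) with $|R|\le\alpha n/\log p$ sum to at most $e^{-cn+o_p(n)}m(A)$. By (ii), the others sum to at most $e^{-(\omega-1)\alpha n+o_p(n)}m(A)$. ∎

### 7.3 Adding an active variable

Let $\nu_A$ be a probability distribution on $\mathcal G_A(\zeta)$ determined by $(y,X_A)$. Statements about $\nu_A$ refer to the event on which it is defined. Put
$$H_j(A)=\iint\prod_i\frac{q(r_i-bx_{ij})}{q(r_i)}\,\pi(b)\,db\,d\nu_A(\theta_A,q).$$
In this section and the next, constants do not depend on $\zeta$.

**Lemma 8.** For every $\delta>0$ and all sufficiently small $\zeta$, whp
$$\sum_{j\in M}\{n\tilde J_j(M)-\log H_j(A)\}_+\le\delta nv_M\quad\text{for all }A .$$

*Proof.* Let $U_{ij}=\theta_j^*x_{ij}$. Restrict $b$ to the short interval and apply Jensen's inequality to $\nu_A$. This gives $\log H_j(A)\ge G_j+\Delta_j-4\log n$, where
$$G_j=\sum_i\{\rho_M(e_i)-\rho_M(e_i-U_{ij})\},\qquad\Delta_j=\sum_id_i(U_{ij}),$$
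$$d_i(u)=\int\{\rho_q(r_i)-\rho_q(r_i-u)\}\,d\nu_A-\{\rho_M(e_i)-\rho_M(e_i-u)\}.$$
Since $|M|\log n=o(nv_M)$, it suffices to bound $\sum_j|\Delta_j|$ and $\sum_j|G_j-n\tilde J_j(M)|$ by $\delta nv_M/3$ each.

Let $Q$ be the law under which $X_M$ is independent of $(y,X_A)$, with unchanged marginals. The true law has density $\prod_i\ell_i$ with respect to $Q$, where $\ell_i=f(e_i-W_{Mi})/f_M(e_i)$ and $W_{Mi}=\sum_{j\in M}U_{ij}$. By Lemma 6(i) and (iii),
$$\ell_i\le Ce^{K|W_{Mi}|},\qquad\operatorname{Var}_Q(\ell_i\mid e_i)\le\frac{E_Q[\{f(e_i-W_{Mi})-f(e_i)\}^2\mid e_i]}{f_M(e_i)^2}\le Cv_M .$$
By Cauchy–Schwarz, every event $\mathcal E$ therefore satisfies $\Pr(\mathcal E)^2\le e^{Cnv_M}Q(\mathcal E)$.

*The terms $\Delta_j$.* Under $Q$ and given $(y,X_A)$, the functions $d_i$ are fixed and the $U_{ij}$ are independent and centred. This is why no union bound over nuisance parameters is needed.

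Let $\bar w_i=\int w_i\,d\nu_A$. Then $d_i(0)=0$, $|d_i'|\le2K$ and $|d_i'(u)|+|d_i''(u)|\le\bar w_ie^{|u|}$. So the second derivative of $e^{\pm\lambda d_i(u)}$ is at most $C_\lambda\bar w_ie^{C_\lambda|u|}$ in absolute value. The conditional expectation of $e^{\pm\lambda d_i(U_{ij})}$ is thus at most $1+C_\lambda\bar w_iv_j$. A union bound over the signs of the $\Delta_j$ gives
$$\Pr\Big(\sum_j|\Delta_j|>\delta nv_M/3\Big)^2\le2^{|M|}\exp\{(C-\lambda\delta/3+C_\lambda\zeta)\,nv_M\}.$$
Choose $\lambda$ large and then $\zeta$ small, so that the exponent is at most $-nv_M$.

*The terms $G_j$.* For fixed signs $\sigma_j$, the sum $\sum_j\sigma_jG_j$ consists of $n$ i.i.d. copies of
$$\xi=\sum_{j\in M}\sigma_j\{\rho_M(e_1)-\rho_M(e_1-U_{1j})\},$$
which has mean $\sum_j\sigma_j\tilde J_j(M)$. Under $Q$ and given $e_1$, the summands of $\xi$ are independent, and Taylor's formula gives $E_Qe^{\pm a\xi}\le e^{C_av_M}$. As in Lemma 6(i), $E_Q(\xi^2e^{a|\xi|})\le C_av_M$. Hence
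$$E(\xi^2e^{|\xi|})\le CE_Q\big\{\xi^2e^{(K+1)|\xi|}+W_{M1}^2e^{(K+1)|W_{M1}|}\big\}\le Cv_M .$$
By (4), $\Pr\{\sum_j|G_j-n\tilde J_j(M)|>\delta nv_M/3\}\le2^{|M|}e^{-cnv_M}$.

Summing both bounds over $M$ and using (7) completes the proof. ∎

### 7.4 Adding inactive variables

For $b\in[-B,B]^R$ let $L=\prod_iq(r_i-x_{Ri}^Tb)/q(r_i)$. Put
$$\Psi_A=\sum_{R\ne\emptyset}p^{-\omega|R|}\iint_{v(b)\le B_1}L\,\prod_{j\in R}\pi(b_j)\,db\,d\nu_A .$$

**Lemma 9.** There is $c>0$ such that the following holds for all sufficiently small $\zeta$ and large $n$. On the event that the distances in Lemma 7(i) are at most $\zeta$, for all $A$ and $z\ge0$,
$$\Pr(\Psi_A>p^{-c}e^{2z}\mid y,X_{\gamma^*})\le2p^{-c}e^{-z}.$$

*Proof.* All expectations are conditional on $(y,X_{\gamma^*})$. Fix $(\theta_A,q)\in\mathcal G_A(\zeta)$, $R$, and $b$ with $v=v(b)\le B_1$. Let $W$ have the law of $x_R^Tb$, and put $Z_j=\sum_ix_{ij}\phi(e_i)$.

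*Step 1: two moment bounds.* For $\lambda\in[0,1]$ let $F_i(u)=e^{-\lambda u\phi(e_i)}q(r_i-u)/q(r_i)$. Then
$$E(Le^{-\lambda b^TZ})=\prod_iEF_i(W),\qquad EF_i(W)=1+E\Big\{W^2\int_0^1(1-t)F_i''(tW)\,dt\Big\},$$
where
$$F_i''(u)=F_i(u)\big[\{\rho_q'(r_i-u)-\lambda\phi(e_i)\}^2-\rho_q''(r_i-u)\big].$$

Replacing $(q,r_i)$ by $(f_M,e_i)$ changes $F_i''(u)$ by at most $Cw_ie^{C|u|}$. After this replacement, $F_i''(u)$ is a Lipschitz function of $e_i$ with constant $Ce^{C|u|}$. So replacing its average over $i$ by an integral against $f_M$ costs at most $C\zeta e^{C|u|}$. By Lemma 6(i) and (ii),
$$\frac1n\sum_iEF_i(W)\le E\int f_M(x-W)e^{-\lambda W\phi(x)}dx+C\zeta v\le1-c_1\lambda v+C\lambda^2v+C\zeta v .$$
Apply this with $\lambda=0$ and with a small fixed $\lambda>0$. We obtain
$$EL\le e^{C\zeta nv},\qquad E(Le^{-\lambda b^TZ})\le e^{C\zeta nv-3c_1\lambda nv/4}. \tag{10}$$

*Step 2: truncation.* For inactive $j$ let $Y_j=\sup_{|u|\le B}(uZ_j-c_1nu^2s_j^2/4)$. Given $t>0$, let $u_0\in(0,B]$ minimize $t/u+c_1nus_j^2/4$. Then $Y_j>t$ implies $u_0|Z_j|>t+c_1nu_0^2s_j^2/4$.

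For $a\le1$ we have $Ee^{\pm au_0Z_j}\le\exp(Ca^2nu_0^2s_j^2)$. So for a small constant $a$, $\Pr(Y_j>t)\le2e^{-at}$, and $Ee^{aY_j/2}\le3$. The $Y_j$ are independent. Hence the event
$$\mathcal E=\Big\{\tfrac a2\sum_{j\in R}Y_j\le3|R|\log p+z\ \text{ for all }R\ne\emptyset\Big\}$$
fails with probability at most $e^{-z}\sum_{d\ge1}(3p^{-2})^d\le p^{-1}e^{-z}$.

*Step 3: conclusion.* Put $t_R=|R|\log p+z$. On $\mathcal E$ we have $b^TZ\le c_1nv/4+Ct_R$. By (10), for small $\zeta$,
$$E(L\,\mathrm I_{\mathcal E})\le\exp\{C\zeta nv+\min(0,\,Ct_R-c_1\lambda nv/2)\}\le e^{C'\zeta t_R}.$$
Thus $E(\Psi_A\mathrm I_{\mathcal E})\le e^z\sum_{d\ge1}p^{-d(\omega-1-C'\zeta)}\le p^{-2c}e^z$, with $c=\min(\omega-1,1)/5$ and $\zeta$ small. Markov's inequality finishes the proof. ∎

### 7.5 Proof of Proposition 1

Let $\nu_A$ be the posterior under model $A$, conditioned on $\mathcal G_A(\zeta)$. By Lemma 7(iii), whp this set has posterior probability at least $1/2$ for all $A$. Hence
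$$\frac{m(A\cup j)}{m(A)}\ge\frac{H_j(A)}2,\qquad\sum_{R\ne\emptyset}p^{-\omega|R|}\frac{m(A\cup R)}{m(A)}\le\Psi_A+e^{-cn}. \tag{11}$$

Fix $\delta>0$. For the variables with $v_j\le\delta$, use Lemma 8 and $|J_j-\tilde J_j|\le C\delta v_j$. For those with $v_j>\delta$, Lemma 7(ii) shows that the log Bayes factor is $nJ_j(M)+o_p(nv_j)$, uniformly. Together these give, whp and for all $A$,
$$\sum_{j\in M}\Big\{nJ_j(M)-\log\frac{m(A\cup j)}{m(A)}\Big\}_+\le C\delta nv_M .$$
If (i) failed for some $T$, the left side would exceed $\eta n\sum_{j\in T}J_j(M)\ge c\eta^2nv_M$. For small $\delta$ this is a contradiction.

Part (ii) follows by applying (i) repeatedly with $T=M$ and telescoping. For (iii), use (11) and Lemma 9 with $z=|M|\log n$, and decrease $c$. The failure probabilities sum to at most $2p^{-c}(1+1/n)^k\to0$. ∎

### 7.6 Proof of Theorem 2

(i) By Proposition 1(ii) there is $\delta>0$ such that, whp, $m(A)/m(\gamma^*)\le p^{-(\omega+\delta)|M|}$ for all $A$. With Proposition 1(iii),
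$$\sum_{\gamma\ne\gamma^*}\frac{\Pr(\gamma\mid y,X)}{\Pr(\gamma^*\mid y,X)}\le p^{-c}+2\sum_{d\ge1}(kn^2p^{-\delta})^d\to0 .$$

(ii) Let $M$ attain $a_s$, and reveal the positions of the other active variables. The positions of $M$ are uniform over $N^{|M|}$ values and independent of $X$. Given $X$, the entropy of $y$ is at most $nh_M$. Given the positions as well, it is $nh_\emptyset$. By Fano's inequality,
$$\Pr(\hat\gamma=\gamma^*)\le\frac{n(h_M-h_\emptyset)+\log2}{|M|\log N}=\frac n{n_s}\{1+o(1)\}+o(1).\qquad∎$$

### 7.7 Proof of Theorem 3(i)

*Step 1: every proper submodel has a much better neighbour.* Take $\delta>0$ with $na_c\ge(\omega+3\delta)\log p$ for large $n$, and let $\eta$ be small. Given $M\ne\emptyset$, remove its elements one at a time, each time removing a maximizer of $J_j$ for the current set. Stop as soon as the removed set $T$ has $v_T\ge\eta v_M$.

Each $j\in T$ then satisfies $J_j(M')\ge a_c$ for some $M'\subset M$ with $v_{M\setminus M'}\le\eta B$. If $v_j\le\eta^{1/2}$, Lemma 6(iv) gives $J_j(M)\ge(1-C\eta^{1/2})a_c$. Otherwise $J_j(M)\ge c\eta^{1/2}$. In both cases $nJ_j(M)\ge(\omega+2\delta)\log p$, for small $\eta$ and large $n$.

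Let $\mu$ be the posterior conditioned on $\gamma\subset\gamma^*$. By Proposition 1(i), whp every $A\ne\gamma^*$ has a neighbour $A^+=A\cup j\subset\gamma^*$ with
$$\mu(A^+)\ge p^\delta\mu(A). \tag{12}$$

*Step 2: the restricted chain.* Consider the chain that updates only the active coordinates. Ascending paths are a known route to spectral gaps (Yang et al., 2016; Chen et al., 2024), and so is the comparison of scans through projections (Chlebicka et al., 2025). We give the short argument.

Work in $L^2(\mu)$. The update of coordinate $j$ is an orthogonal projection $P_j$. For a function $g$ with mean zero, let
$$u=g-g(\gamma^*),\qquad\mathcal D=\sum_{A\ne\gamma^*}\mu(A)\{g(A)-g(A^+)\}^2 .$$
Each model equals $A^+$ for at most $k$ sets $A$. So by (12), $\|u\|\le\mathcal D^{1/2}+(kp^{-\delta})^{1/2}\|u\|$, and $\|g\|^2\le\|u\|^2\le4\mathcal D$ for large $n$.

An edge $\{A,A'\}$ contributes $\mu(A)\mu(A')\{g(A)-g(A')\}^2/\{\mu(A)+\mu(A')\}$ to $\sum_j\|g-P_jg\|^2$. Therefore
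$$\|g\|^2\le8\sum_j\|g-P_jg\|^2 .$$

Label the projections in the order in which they act on functions during a sweep, and put $g_0=g$, $g_j=P_jg_{j-1}$. Then $\|g\|^2-\|g_k\|^2=\sum_j\|g_{j-1}-g_j\|^2$. Since $g_j$ lies in the range of $P_j$,
$$\|g-P_jg\|^2\le\|g-g_j\|^2\le k(\|g\|^2-\|g_k\|^2).$$
Hence $\|g_k\|^2\le\{1-1/(8k^2)\}\|g\|^2$.

By Lemma 7(ii) and (7), whp $\min_A\mu(A)\ge e^{-Cn}$. So from any start, after $n^3$ sweeps the probability of being at $\gamma^*$ differs from $\mu(\gamma^*)$ by at most $\exp\{Cn-n^3/(16k^2)\}$. This tends to zero because $k=o(n)$. Also $\mu(\gamma^*)\to1$ by Theorem 2(i).

*Step 3: inactive variables do not enter.* Run the full and restricted chains with the same random numbers. They agree until an inactive variable is accepted.

The path of the restricted chain has at most $2n^4$ states and is independent of the inactive columns. Apply Lemma 9 with $z=0$ to each state, and use (11). Whp, at every state of the path the inclusion odds of the inactive variables sum to at most $2p^{-c}$. Between consecutive active updates, each inactive variable is updated at most once. The probability of any acceptance is thus at most $4n^4p^{-c}+o(1)\to0$. ∎

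### 7.8 Proof of Theorem 3(ii)

Let $M_0$ attain $a_c$. For some $\delta>0$, every $j\in M_0$ has $nJ_j(M_0)\le(\omega-2\delta)\log p$, and hence $v_j\le C(\log p)/n$.

Put $D=\lfloor\alpha n/\log p\rfloor$. If $V\subset M_0$ and $|V|\le D$, then $v_V\le C\alpha$. For small $\alpha$, telescoping and (5) give, for all such $V$ and all $M\supset M_0$,
$$n(h_M-h_{M\setminus V})\le n(h_{M_0}-h_{M_0\setminus V})\le(\omega-\delta)|V|\log p. \tag{13}$$
It follows that $|M_0|>D$, since otherwise $V=M_0$ would contradict $na_s>\omega\log p$.

Let $A_0$ be the subset of $\gamma^*\setminus M_0$ with the highest posterior probability. It is admissible, and it is empty if $M_0=\gamma^*$. Let $\mathcal B=\{\gamma:|\gamma\cap M_0|=D\}$.

Write each $\gamma\in\mathcal B$ as $A\cup V\cup R$, with $A\subset\gamma^*\setminus M_0$ and $V\subset M_0$. Sum over $R$ using Lemma 7(ii), and compare $A\cup V$ with $A$ using (13). This gives
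$$\frac{\Pr(\mathcal B\mid y,X)}{\Pr(A_0\mid y,X)}\le2^kp^{-\delta D}e^{o_p(n)}=e^{-\delta\alpha n+o_p(n)} .$$

The point mass at $A_0$ is at most the posterior divided by $\Pr(A_0\mid y,X)$, and invariant steps preserve this bound. So at each step the sampler is in $\mathcal B$ with probability at most $e^{-\delta\alpha n+o_p(n)}$. A local sampler must visit $\mathcal B$ before $\gamma^*$. A union bound over $e^{\delta\alpha n/2}$ steps finishes the proof. ∎

### 7.9 Proof of Proposition 4

We first show that, for every $\zeta>0$, whp $(\hat\theta,\hat q)\in\mathcal G_A(\zeta)$ for all $A$. By Lemma 7(i), which does not use A5, the minimized value of $n^{-2}\sum_{i,l}|r_i-r_l|$ is at most $E|e_M-\tilde e_M|+o_p(1)$, uniformly in $A$. Here tildes denote independent copies.

Argue along subsequences as in Step 3 of Lemma 7. If $v'\to\infty$ the dispersion diverges, which is impossible. Otherwise, with $e\sim g_0$, Fatou's lemma gives
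$$E|e-\tilde e+W_\infty-\tilde W_\infty|\le E|e-\tilde e|.$$
The density of $e-\tilde e$ is symmetric and positive, so $u\mapsto E|e-\tilde e+u|$ is uniquely minimized at zero. Thus $W_\infty=0$ and $v'\to0$.

The empirical law of the residuals therefore tends to $g_0$. So does $\hat q$, since the sequence $(q_l)$ is dense. By equicontinuity $\hat q\to g_0$ locally uniformly, and $n^{-1}\sum_iw_i\to0$ as before.

Let $\nu_A$ be the point mass at $(\hat\theta,\hat q)$, so that the statistic in Algorithm 2 is $H_j(A)$. Since $\max_jv_j\to0$, Lemma 8 gives Proposition 1(i) with $H_j(A)$ in place of the Bayes factor. By Step 1 of Section 7.7, whp every $A\ne\gamma^*$ has some $j\in M$ with $H_j(A)>p^\omega$.

The algorithm restricted to the active variables thus reaches $\gamma^*$ through $k+1$ states, which are independent of the inactive columns. By Lemma 9 with $z=0$, whp no inactive variable passes the threshold at any of them. ∎

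### 7.10 Proof of Theorem 5

We truncate the likelihood ratio, as Bandeira et al. (2022) and Coja-Oghlan et al. (2022) do for detection. Step 2 below is what extends the bound to selection.

Take $M_0$, $\delta$ and $D$ from Section 7.8 with $\omega$ replaced by $1$, so that (13) holds with $\omega=1$. Then $|M_0|>D\ge ck$ by (7). It suffices to show, uniformly over columns $l$ in the blocks of $M_0$ and over $g$ of degree at most $D$, that
$$E\{g\,\mathrm I(l\in\gamma^*)\}\le o(N^{-1/2})\,(Eg^2)^{1/2}. \tag{14}$$
Indeed, each of these $N|M_0|$ columns then contributes at least $\{1-o(1)\}/N$ to the error. By approximation in $L^2$, we may assume that the summands of $g$ are bounded.

*Step 1: truncation.* Let $\sigma$ be the set of active columns in the blocks of $M_0$. Let $\mathcal S$ consist of $y$, all columns outside these blocks, and the active positions among those columns. Then $\mathcal S$ is independent of $\sigma$ and determines the errors $e_i\sim f_{M_0}$.

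Let $Q$ make the columns in the blocks of $M_0$ independent of $\mathcal S$, with unchanged marginals. For $T\subset\sigma$, corresponding to $V\subset M_0$, put
$$L_T=\prod_if_{M_0\setminus V}(e_i-W_{Vi})/f_{M_0}(e_i).$$
Given $\sigma$, the true law has density $L_\sigma$ with respect to $Q$, and $E_Q(L_\sigma\mid\mathcal S,X_T)=L_T$.

Let $\Lambda=p^{1-\delta/2}$ and
$$\mathcal A=\{L_T\le\Lambda^{|T|}\text{ for all }T\subset\sigma\text{ with }|T|\le D\}.$$
For $|T|\le D$, (13) gives $E\log L_T\le(1-\delta)|T|\log p$. The $n$ summands of $\log L_T$ are bounded in absolute value by $K|W_{Vi}|+Cv_V$, and $nv_V\le C|T|\log p$. So (4) gives $\Pr(L_T>\Lambda^{|T|})\le p^{-c|T|}$, and hence $\Pr(\mathcal A)\to1$.

By symmetry, $a=\Pr(\mathcal A\mid\mathcal S,\sigma)$ does not depend on $\sigma$. In Steps 2 and 3 we condition on a value of $\mathcal S$ with $a\ge1/2$, and take norms in $L^2(Q)$.

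For $T\subset\sigma$ with $|T|\le D$, let $\ell_T=E_Q(L_\sigma\mathrm I_{\mathcal A}\mid X_T)$. It is at most $L_T$, vanishes where $L_T>\Lambda^{|T|}$, and has mean $a$. Thus $\ell_\emptyset=a$ and $\|\ell_T\|^2\le\Lambda^{|T|}$.

Let $g=\sum_{|T|\le D}g_T$ be the Hoeffding decomposition of $g$ over columns under $Q$. Its terms are orthogonal, and $g_T$ has mean zero in each column of $T$. Put $\beta=p\Lambda/N^2$, so that $D\beta=p^{-\delta/2+o(1)}$.

*Step 2: the second moment dominates the norm.* Given $\sigma$, the columns outside $\sigma$ have the same law as under $Q$ and are independent of $X_\sigma$. Therefore
$$E(g\,\mathrm I_{\mathcal A}\mid\sigma,X_{\sigma^c})=\sum_{U:\,U\cap\sigma=\emptyset}G_{U,\sigma},\qquad G_{U,\sigma}=\sum_{T\subset\sigma}E_Q(g_{U\cup T}\,\ell_T\mid X_U).$$
For fixed $\sigma$ the $G_{U,\sigma}$ are orthogonal. For $|U|\le D$ we have $\Pr(\sigma\cap U=\emptyset)\ge1-D/N\ge1/2$. Applying Jensen's inequality first in $X_\sigma$ and then in $\sigma$,
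$$Eg^2\ge\tfrac12\sum_U\|\bar G_U\|^2,$$
where $\bar G_U$ is the average of $G_{U,\sigma}$ over the $\sigma$ that are disjoint from $U$.

The term $T=\emptyset$ contributes $ag_U$ to $\bar G_U$. Since $\Pr(T\subset\sigma\mid\sigma\cap U=\emptyset)\le2N^{-|T|}$, Cauchy–Schwarz gives
$$\|\bar G_U-ag_U\|\le2\sum_{d\ge1}\beta^{d/2}\Big(\sum_{|T|=d,\ T\cap U=\emptyset}\|g_{U\cup T}\|^2\Big)^{1/2}.$$
A set of size at most $D$ splits as $U\cup T$ with $|T|=d$ in at most $D^d$ ways. By Minkowski's inequality,
$$\Big(\sum_U\|\bar G_U-ag_U\|^2\Big)^{1/2}\le2\|g\|\sum_{d\ge1}(D\beta)^{d/2}=o(\|g\|).$$
Hence $Eg^2\ge\|g\|^2/9$ for large $n$.

*Step 3: the correlation is small.* By Cauchy–Schwarz,
$$E\{g\,\mathrm I(l\in\sigma)\,\mathrm I_{\mathcal A}\}\le\sum_TN^{-|T\cup l|}\Lambda^{|T|/2}\|g_T\|\le\frac{\|g\|}N\Big\{(1+\Lambda)\sum_{d\ge0}\beta^d\Big\}^{1/2}.$$
Since $\Lambda=o(N)$, Step 2 shows that this is $o(N^{-1/2})(Eg^2)^{1/2}$.

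Now integrate over the values of $\mathcal S$ with $a\ge1/2$. The remaining event $\mathcal A^c\cup\{a<1/2\}$ has probability $o(1)$ given $\sigma$. Its intersection with $\{l\in\sigma\}$ thus has probability $o(1/N)$. By Cauchy–Schwarz it also contributes $o(N^{-1/2})(Eg^2)^{1/2}$. This proves (14). ∎
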